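# Resolution-Independent Parametric Koopman Decompositions for Semilinear Evolution Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observables a parametric Koopman model needs to predict an output of a controlled semilinear evolution equation to accuracy $\varepsilon$ on a fixed finite horizon. The error is uniform over initial states and bounded inputs, and the size may not depend on the state dimension, the norm of the linear part $A$, or the sampling step. The equation is affine in finitely many inputs, and its nonlinearities and output are bounded and holomorphic near the reachable set. For parabolic equations with slightly regular states, $O(\varepsilon^{-\beta})$ observables suffice for every $\beta>0$. For an arbitrary strongly continuous semigroup, with tame nonlinearities and initial states bounded in $D(A^2)$, the worst-case size is $\varepsilon^{-2+o(1)}$. It is $\varepsilon^{-1+o(1)}$ if the forcing is also additive. In each class, one matrix family serves all systems. In the class with exponent $2$, polynomial dictionaries of degree up to $\varepsilon^{-1/2}$ can require superpolynomial size. We apply the results to the FitzHugh–Nagumo, planar Navier–Stokes and cubic Schrödinger equations, and obtain a polynomial bound for the mass and momentum of the periodic Korteweg–de Vries equation with analytic forcing profiles.

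**Key words.** Koopman operator, bilinear approximation, evolution equations, model reduction, control

**MSC codes.** 47N70, 93B11, 93C20, 41A46

## 1. Introduction

Control problems for partial differential equations often involve only a few scalar quantities, such as a mass, an energy or a point measurement. The Koopman approach [2, 3] seeks finitely many observables whose linear evolution reproduces these quantities. Guo, Korda, Kevrekidis and Li [1] proposed to learn a parameter-independent dictionary $\Psi$ together with a matrix family $K(u)$, and to predict the output by $BK(u_{n-1})\cdots K(u_0)\Psi(x)$. In their experiments, six observables track the momentum of a forced Korteweg–de Vries (KdV) equation at each of three spatial resolutions. Their approximation result concerns a single time step and gives no bound on the size of the dictionary. It leaves open whether independence of the resolution can be guaranteed, and at what cost in accuracy.

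In this study, we answer this question on finite horizons for three classes of holomorphic, control-affine semilinear equations, defined in Section 2.1. The worst-case dictionary sizes are as follows.

| Linear part | Actuation | Dictionary size |
|---|---|---|
| analytic semigroup | state dependent | $\varepsilon^{-o(1)}$ |
| strongly continuous semigroup | additive | $\varepsilon^{-1+o(1)}$ |
| strongly continuous semigroup | state dependent | $\varepsilon^{-2+o(1)}$ |

The last rate cannot be reached by linear model reduction, or by polynomial observables of degree up to $\varepsilon^{-1/2}$, however these are selected. Such dictionaries can need $\exp(c\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ elements. Allowing general nonlinear dictionaries, as [1] does, thus makes the difference between polynomial and superpolynomial size.

Exact bilinear embeddings require a finite-dimensional Lie algebra, and the authors of [4] call for a quantitative theory of approximate ones. The density of bilinear systems is due to Fliess and Sussmann [5, 6], and approximation to finite order in time to Krener [7]. Error bounds for Carleman truncation [8] and kernel methods [9] concern finite-dimensional systems, with sizes that grow with the dimension. Signatures and their random projections [10, 11] give features that depend only on the input, but expansions in signatures involve powers of $A$, whose norm diverges under mesh refinement. Balanced truncation extends to infinite-dimensional bilinear systems [12], with errors expressed through Hankel singular values. Closest to our method is the work of Cohen and DeVore [13], sharpened by Li and Zhang [14], on Kolmogorov widths under holomorphic maps. Those results transfer a width rate from the domain of a map to its image, and do not produce a dynamical model. Bounded inputs are not compact in $L^1$ and their primitives have widths of order $1/n$, so applying them to the input set gives neither the first nor the last rate above.

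Section 2 defines the systems and the models. Section 3 states the results, and Section 4 gives examples. The proofs are in the appendices.

## 2. Parametric Koopman models for evolution equations

### 2.1. Parametric evolution equations

Fix an integer $p\ge1$, a horizon $T\ge1$ and a constant $M\ge1$, and let $U=[-1,1]^p$. We consider mild solutions of

$$
\dot x=Ax+F_0(x)+\sum_{i=1}^p u_iF_i(x),\qquad y=g(x),\qquad u(t)\in U. \tag{2.1}
$$

The state lies in a complex Banach space $E$, continuously embedded in a Banach space $E'$, and $A$ generates a strongly continuous semigroup on both. Real equations are complexified. A parameter that enters through a nonlinear map into $U$, such as $\sin(\pi u_i)$ in [1], is covered by composition.

Write $X^r$ for the open $r$-neighbourhood of a set $X$. We always assume that there are sets $X_0\subset X\subset E$ with two properties:

- Every solution that starts in $X_0$ and has a piecewise constant input exists and stays in $X$ on $[0,T]$.
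- The maps $F_i:X^1\to E'$ and $g:X^1\to\mathbb C$ are holomorphic and bounded by $M$.

No compactness or stability is required. We distinguish three classes.

**Class $\mathcal P$ (parabolic).** Fix $a\in(0,1]$ and $\vartheta\in(0,\pi/2)$. For $0<|t|<1$ and $|\arg t|<\vartheta$, the semigroup is holomorphic with values in $\mathcal L(E',E)$, and

$$
\|e^{tA}\|_{E\to E}\le M,\qquad \|e^{tA}\|_{E'\to E}\le M|t|^{a-1},\qquad \|e^{tA}x-x\|\le M|t|^a\quad(x\in X).
$$

**Class $\mathcal G$ (general semigroup).** Here $E'=E$, $\|e^{tA}\|\le M$ on $[0,T]$, and $\|Ax\|,\|A^2x\|\le M$ on $X_0$. Each $F_i$ maps $X^1\cap D(A)$ holomorphically into $D(A)$ for the graph norm, with the tame bound

$$
\|AF_i(x)\|\le M(1+\|Ax\|).
$$

**Class $\mathcal A$ (additive forcing).** These are the systems of $\mathcal G$ for which $F_1,\dots,F_p$ are constant.

The constants of a class are $p,T,M$ and, for $\mathcal P$, also $a,\vartheta$. Neither $\dim E$ nor $\|A\|$ is restricted, so one class can contain an equation together with its discretizations at all resolutions.

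### 2.2. Parametric Koopman models

Let $\mathcal U$ be the set of piecewise constant inputs $w:[0,|w|)\to U$, and $\mathcal U_T$ the subset with $|w|\le T$. We write $(u,t)$ for the input with value $u$ and length $t$, and $vw$ for $v$ followed by $w$. If $\Phi_w$ is the solution map, the Koopman operator is $\mathcal K(w)g=g\circ\Phi_w$. The *response* of an initial state $x$ is the function $y_x(w)=\mathcal K(w)g(x)$.

A *model of size $N$* consists of real $N\times N$ matrices $\tilde K(u)=\tilde K_0+\sum_iu_i\tilde K_i$ and a continuous dictionary $\Psi:X_0\to\mathbb C^N$ whose first entry is $g$. Put $B=(1,0,\dots,0)$ and

$$
K(w)=e^{t_n\tilde K(u^n)}\cdots e^{t_1\tilde K(u^1)}\qquad\text{for } w=(u^1,t_1)\cdots(u^n,t_n).
$$

The model has *accuracy* $\varepsilon$ if

$$
|y_x(w)-BK(w)\Psi(x)|\le\varepsilon\qquad\text{for all }x\in X_0,\ w\in\mathcal U_T. \tag{2.2}
$$

For every sampling step $\Delta t$, the matrices $K(u)=e^{\Delta t\tilde K(u)}$ then give a predictor of the form used in [1]. A class has *universal models* of size $N$ and accuracy $\varepsilon$ if one family $\tilde K$ of size at most $N$ serves all its systems, so that only $\Psi$ depends on the system. If the responses are real, $\Psi$ can be replaced by its real part.

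## 3. Dictionary size of finite-dimensional approximations

Throughout, $0<\varepsilon<1/3$ and $L=\log(1/\varepsilon)$. Constants depend only on those of the class and on any displayed subscripts.

### 3.1. Parabolic dynamics

**Theorem 3.1.** *For every $\beta>0$, the class $\mathcal P$ has universal models of accuracy $\varepsilon$ and size $C_\beta\varepsilon^{-\beta}$.*

The proof is in Appendix B. On a time interval of length $h$, we expand the solution so that each additional order gains a power of $h$ but multiplies the number of terms only by a power of $\log(1/h)$. We then join the intervals at random times. Averaging over these times turns the joined expansion into a time-invariant bilinear system.

### 3.2. Dynamics without smoothing

**Theorem 3.2.** *There are universal models of accuracy $\varepsilon$ and size*

1. *$C_\beta\varepsilon^{-1-\beta}$ for the class $\mathcal A$, for every $\beta>0$;*
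2. *$C\varepsilon^{-2}L^C$ for the class $\mathcal G$.*

The proof is in Appendix C. For the second bound, the part of the response at temporal frequency $n$ has amplitude $1/n$. About $n(n\varepsilon)^{-2}$ randomly chosen products of input values approximate it, and each product needs about $n$ states to evolve linearly. Every dyadic frequency therefore costs about $\varepsilon^{-2}$.

Both exponents are optimal, even among more general predictors. A *predictor of rank $N$* is any expression $\sum_{\nu=1}^Nc_\nu(w)\psi_\nu(x)$, with accuracy measured as in (2.2). This allows $K(u)$ to be nonlinear in $u$ and tuned to the system.

**Theorem 3.3.** *Let $M\ge3e^T$, let $s\ge2$ be an integer and let $\beta>0$. For every sufficiently small $\varepsilon$:*

1. *some system in $\mathcal A$ has no predictor of accuracy $\varepsilon$ and rank below $c/\varepsilon$;*
2. *some system in $\mathcal G$, with $\|A^jx\|\le M$ on $X$ for all $j\le s$, has no predictor of accuracy $\varepsilon$ and rank below $c_{s,\beta}\varepsilon^{-2+\beta}$.*

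Thus no finite amount of additional smoothness of the states lowers the exponent $2$. The next result shows that the form of the dictionary matters as well.

**Theorem 3.4.** *Let $M\ge3e^T$. For every sufficiently small $\varepsilon$ there is a finite-dimensional system in $\mathcal G$, linear in the state, with the following property. Every predictor of accuracy $\varepsilon$ whose functions $\psi_\nu$ are polynomials of degree at most $\varepsilon^{-1/2}$ has rank at least $\exp(cL^2/\log L)$.*

This covers linear projections of the state, dictionaries in the span of the functions $\mathcal K(w)g$, and compressed monomial liftings up to the stated degree. Theorems 3.3 and 3.4 are proved in Appendix D.

Several tools in the proofs have known origins. Local Taylor expansion over a finite cover is used in [13, 14]. Approximation by exponential sums is a classical subject [15], and Erlang randomization of time appears, for example, in [16]. Lemma C.1 is a random feature estimate [17] in the dual form used for Kolmogorov widths by Kashin and by Carl and Pajor [18]. The proof of Theorem 3.4 is related to Malykhin's work on the rigidity of lacunary systems [19].

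### 3.3. Consequences for prediction and control

**Prediction problems.** The bound (2.2) holds for all inputs and does not require the state to be lifted again during the prediction. Several outputs are handled by a direct sum. The guarantee concerns the output, and we do not claim that the span of $\Psi$ is nearly invariant in a relative norm.

**Optimal control problems.** Consider a Bolza problem on $[0,T]$ whose terminal and running costs are $1$-Lipschitz in the output. By (2.2), the true and lifted costs differ by at most $(1+T)\varepsilon$ for every input. A minimizer of the lifted cost over any set of admissible inputs is therefore $2(1+T)\varepsilon$-optimal over that set for (2.1).

## 4. Examples

### 4.1. FitzHugh–Nagumo and Navier–Stokes equations

Let $A\le0$ be self-adjoint and let $\mathcal H^\alpha$ have the norm $\|(1-A)^{\alpha/2}x\|$. Take $E=\mathcal H^1$ and $E'=\mathcal H^{-1/2}$. Suppose that $F_i$ and $g$ are continuous polynomials, that $X_0$ is bounded in $\mathcal H^{5/4}$, and that the trajectories are bounded in $E$. Since $\|e^{tA}\|_{E'\to\mathcal H^{5/4}}\le Ct^{-7/8}$ on $(0,T]$, Duhamel's formula bounds the trajectories in $\mathcal H^{5/4}$. By the spectral theorem, the system lies in $\mathcal P$ with $a=1/8$, $\vartheta=\pi/4$, and $M$ depending only on these bounds and on the polynomials' degrees and norms.

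The FitzHugh–Nagumo system considered in [1] has the form

$$
\partial_tz_1=\partial_{xx}z_1+z_1-z_1^3-z_2+\sum_iu_ib_i,\qquad \partial_tz_2=d_0\,\partial_{xx}z_2+d_1z_1+d_2z_2+d_3,
$$

on an interval with Neumann conditions, with $d_0>0$ and bounded profiles $b_i$. The maximum principle bounds the solutions in $L^\infty$ on $[0,T]$, and Duhamel's formula then bounds them in $E$. The same argument and the embedding $E\subset L^\infty$ hold uniformly for the cell-centred three-point discretization, with mesh-weighted norms. For data bounded in $\mathcal H^{5/4}$, one family $\tilde K$ of size $C_\beta\varepsilon^{-\beta}$ thus predicts a point value, or the integral of a polynomial in $z$, at every resolution.

For the Navier–Stokes equations on a smooth bounded planar domain with no-slip conditions and $L^2$ forcing profiles, let $-A$ be the Stokes operator. Strong solutions are bounded in $E$ [20]. The convection term is a bounded quadratic map $E\to E'$ because $\mathcal H^{1/2}\subset L^4$. Theorem 3.1 therefore applies for every fixed viscosity.

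### 4.2. Cubic Schrödinger equation

Consider $i\partial_t\psi=-\partial_{xx}\psi+|\psi|^2\psi+u(t)b(x)\psi$ on the circle, with $b$ smooth and real. Treat $(\psi,\bar\psi)$ as independent variables in $E=H^1\times H^1$. Mass is conserved and the energy grows at a rate at most $C\|\psi\|_{L^2}\|\partial_x\psi\|_{L^2}$, so trajectories are bounded in $E$. The tame bound is the product estimate in $H^3$. For data bounded in $H^5$ and any continuous polynomial output on $E$, the system lies in $\mathcal G$.

### 4.3. Korteweg–de Vries equation

The control problem in [1] concerns

$$
\partial_t\eta+\eta\,\partial_x\eta+\partial_x^3\eta=\sum_{i=1}^pu_ib_i(x),\qquad x\in\mathbb R/2\pi\mathbb Z. \tag{4.1}
$$

Its nonlinearity loses a derivative, so it is outside $\mathcal G$. The method used for $\mathcal A$ still applies, as we show in Appendix E.

**Proposition 4.1.** *Let the $b_i$ be real analytic, let $X_0$ be a ball in the real space $L^2$, and let $\beta>0$. The mass $\int\eta$ and the momentum $\int\eta^2$ of (4.1) have models of accuracy $\varepsilon$ and size $C\varepsilon^{-3-\beta}$, where $C$ depends on $T$, $\beta$, the profiles and the ball.*

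## 5. Conclusion

For the holomorphic semilinear equations of Section 2.1, a parametric Koopman model can predict an output on a finite horizon with a size that is independent of the spatial and temporal resolution. The optimal exponent is $0$, $1$ or $2$, according to the linear part and the actuation.

These are existence results, and they do not bound the cost of training or evaluating the dictionary. The constants can grow rapidly with $T$. The lower bounds are worst cases over a class, and the optimal exponent for a particular dispersive equation such as (4.1) remains open.

## Appendix A. Feature spaces

Below, $C$ and $c$ may depend on parameters fixed earlier in a proof, but never on the system or on $\varepsilon$. We set $u_0=w_0=1$. The space of bounded holomorphic maps is $H^\infty$. By Cauchy's estimate, $F_i$ and $g$ are Lipschitz on $X^{3/4}$. Real function spaces are complexified when they approximate complex functions.

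A *feature space* is a finite-dimensional space $W$ of real functions on $\mathcal U$, with linear maps $D_0,\dots,D_p:W\to W$ such that

$$
\frac{d}{dt}c\big((u,t)w\big)=(D_uc)\big((u,t)w\big),\qquad D_u=\sum_{i=0}^pu_iD_i .
$$

Sums of feature spaces are feature spaces. By the Leibniz rule, so are the span $WW'$ of products and the space $\mathrm{Pol}_m(W)$ of polynomials of degree at most $m$ in elements of $W$. A finite-dimensional space of functions of $t$ that is closed under differentiation is a feature space when evaluated at $t=|w|$. We write $\mathsf T_n$ for the $T$-periodic trigonometric polynomials of degree at most $n$, viewed in this way. Finally, define

$$
(c*_ic')(w)=\int_0^{|w|}c(w|_{[0,t)})\,w_i(t)\,c'(w|_{[t,|w|)})\,dt .
$$

Differentiating under the integral gives

$$
D_u(c*_ic')=(D_uc)*_ic'+u_i\,c(\emptyset)\,c'. \tag{A.1}
$$

Hence $W'+W*_iW'$ is a feature space whenever $W$ and $W'$ are.

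**Lemma A.1.** *Suppose every response in a class is within $\varepsilon$ of a feature space $W$, uniformly on $\mathcal U_T$. Then the class has universal models of size $\dim W+1$ and accuracy $4\varepsilon$.*

*Proof.* Add the constants to $W$. By Gronwall's inequality, in its singular form for $\mathcal P$, the map $x\mapsto y_x$ is continuous for the uniform norm. A partition of unity on $X_0$ gives a continuous choice of $c_x\in W$ within $2\varepsilon$ of $y_x$. After adding the constant $g(x)-c_x(\emptyset)$, the error is at most $4\varepsilon$ and $c_x(\emptyset)=g(x)$.

Choose coordinates on $W$ whose first member is $c\mapsto c(\emptyset)$. Let $\Psi(x)$ represent $c_x$ and let $\tilde K(u)$ represent $D_u$. The definition of a feature space gives $e^{tD_u}c=c((u,t)\,\cdot)$. Therefore $BK(w)\Psi(x)=c_x(w)$. ∎

A *filtration* is a sequence of finite-dimensional function spaces $\mathbb R=W_0\subset W_1\subset\cdots$ with $W_iW_j\subset W_{i+j}$.

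**Lemma A.2.** *Fix sets $\Omega_0\subset\Omega$, a filtration of bounded real functions on $\Omega$, and numbers $R\ge1$, $\rho>0$ and $1<S<1/\theta$. There are $r$ and $C$ with the following property. Let $Z$ be a complex Banach space and let $\zeta_j\in W_j\otimes Z$, $j\ge1$, satisfy*

$$
\|\zeta_j\|\le R^j\ \text{ on }\Omega,\qquad \|\zeta_j\|\le R\theta^j\ \text{ on }\Omega_0 .
$$

*Put $\zeta=\sum_j\zeta_j$ on $\Omega_0$. For every $k\ge1$ there is a linear map $G\mapsto G_k$ from $H^\infty(\zeta(\Omega_0)^\rho)$ to $\mathrm{Pol}_{Ck}(W_r)W_k$ such that*

$$
|G_k|\le C^k\|G\|\ \text{ on }\Omega,\qquad |G\circ\zeta-G_k|\le CS^{-k}\|G\|\ \text{ on }\Omega_0 .
$$

*Proof.* Let $\|G\|=1$. Choose $r\ge1$ with $2R\sum_{j>r}(S\theta)^j<\rho/4$, and a basis $e_1,\dots,e_d$ of $W_r$ with values in $[0,1]$. Write $\zeta_{\le r}=\sum_{j\le r}\zeta_j=\sum_ie_iz_i$. The coordinate functionals of this basis are finite combinations of point evaluations, so $\|z_i\|\le C$. For $\alpha\in[0,1]^d$, put $z_\alpha=\sum_i\alpha_iz_i$ and

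$$
\zeta_\alpha(s)=z_\alpha+s^r(\zeta_{\le r}-z_\alpha)+\sum_{j>r}s^j\zeta_j .
$$

If $z_\alpha\in\zeta(\Omega_0)^{\rho/2}$, let $Y_\alpha$ be the sum of the Taylor coefficients of $G(\zeta_\alpha(s))$ at $s=0$ of orders $0,\dots,k$. Otherwise put $Y_\alpha=0$. The chain rule and the filtration property give $Y_\alpha\in W_k$. On all of $\Omega$ we have $\|\zeta_\alpha(s)-z_\alpha\|<\rho/2$ for $|s|\le c$, so $|Y_\alpha|\le C^k$.

Now take $\omega\in\Omega_0$ and suppose $|\alpha_i-e_i(\omega)|\le\eta$ for all $i$. For a small constant $\eta$ and all $|s|\le S$,

$$
\|\zeta_\alpha(s)-\zeta\|\le 2S^rC\eta+\rho/4<\rho/2
$$

at $\omega$. Since $\zeta_\alpha(1)=\zeta$, Cauchy's estimate gives $|Y_\alpha-G\circ\zeta|\le CS^{-k}$ at $\omega$.

Define $G_k(\omega)=\mathbb E\,Y_\alpha(\omega)$, where the $m\alpha_i$ are independent binomial variables with parameters $(m,e_i(\omega))$. The probabilities belong to $\mathrm{Pol}_{md}(W_r)$. By Hoeffding's inequality, the condition on $\alpha$ fails with probability at most $2de^{-2m\eta^2}$. Taking $m$ to be a large multiple of $k$ completes the proof. ∎

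**Corollary A.3.** *Let $\zeta:\mathcal U_T\to Z$ be bounded and $\sigma,\rho>0$. Suppose that for every $n\ge1$ there are a feature space $V^n$ with $\dim V^n\le C_1n$ and $\zeta^n\in V^n\otimes Z$ with $\|\zeta-\zeta^n\|\le C_1n^{-\sigma}$. For every $\gamma>1/\sigma$, one feature space of dimension $C\varepsilon^{-\gamma}$ approximates $G\circ\zeta$ within $\varepsilon\|G\|$ for all $G\in H^\infty(\zeta(\mathcal U_T)^\rho)$.*

*Proof.* Assume $C_1\ge1$ and fix a large integer $b$. Put $V_j=\mathbb R+V^{b^j}+V^{b^{j-1}}$, $W_0=\mathbb R$ and $W_k=\sum_{j=1}^kV_jW_{k-j}$. This is a filtration with $\dim W_k\le(6C_1b)^k$. Apply Lemma A.2 on $\Omega=\Omega_0=\mathcal U_T$ to $\zeta_1=\zeta^b$ and $\zeta_j=\zeta^{b^j}-\zeta^{b^{j-1}}$, with $\theta=b^{-\sigma}$ and $S=b^\sigma/2$. The error is $CS^{-k}$ and the dimension is at most $Ck^C(6C_1b)^k$. For large $b$ we have $\log(6C_1b)/\log S<\gamma$. ∎

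## Appendix B. Proof of Theorem 3.1

Let $\xi$ be a gamma variable with mean $1$ and integer shape $m$. Its density and its tail function are $e^{-mt}$ times polynomials of degree below $m$. For fixed $\kappa>0$, Chernoff's bound gives $\mathbb P(|\xi-1|>\kappa)\le2e^{-c_\kappa m}$.

Choose $\tau<1$ with $M\tau^a\le1/4$, and let $\Sigma=\{0<|t|<\tau,\ |\arg t|<\vartheta\}$.

**Lemma B.1.** *There are increasing spaces $\mathsf E_j$, $j\ge1$, of exponential polynomials, containing $1$ and closed under differentiation, with $\dim\mathsf E_j\le Cj^3$. There are also linear maps $f\mapsto\mathcal I_jf\in\mathsf E_j\otimes Z$ with the following property. If $f:\Sigma\to Z$ is holomorphic and $\|f(t)\|\le|t|^q$, where $|q|\le1$, then for $0\le\iota\le1$,*

$$
\|\mathcal I_jf(t)\|\le Ct^q\quad(t>0),\qquad \|f(t)-\mathcal I_jf(t)\|\le Ct^{q-\iota}2^{-\iota j}\quad(0<t\le\tau/4).
$$

*Proof.* Put $\kappa=\frac12\sin\vartheta$ and $\tau_l=\frac\tau2(1-\kappa/4)^l$. For $l\ge0$, the disc $|t-\tau_l|\le\kappa\tau_l$ lies in $\Sigma$, and $\|f\|\le2\tau_l^q$ on it. Let $P_l$ be the Taylor polynomial of $f$ of degree $j$ at $\tau_l$. Let $l_j$ be the first positive index with $\tau_{l_j}\le2^{-j-1}$. Given $t$, define a random integer $l$ by $\tau_{l+1}<t/\xi\le\tau_l$, and set

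$$
\mathcal I_jf(t)=\mathbb E\big[P_l(t)\,\mathbf 1_{\{0\le l<l_j\}}\big].
$$

This is a combination of the functions $t^ie^{-mt/\tau_l}$ with $i\le m+j$ and $0\le l\le l_j$. We will take $m=O(j)$, so there are $O(j^2)$ of them. Let $\mathsf E_j$ be spanned by $1$ and these functions for all indices up to $j$.

Suppose $0\le l<l_j$. On the event $|\xi-1|\le\kappa/4$, we have $|t/\tau_l-1|\le\kappa/2$. Hence $\|P_l(t)\|\le Ct^q$ and $\|f(t)-P_l(t)\|\le Ct^q2^{-j}$. In every case, Cauchy's estimates give

$$
\|P_l(t)\|\le Ct^q(\xi+\xi^{-1})\big(2(1+\xi)/\kappa\big)^j .
$$

For $m\ge8j$, the second moment of the right side is at most $t^{2q}C^j$, with $C$ independent of $m$. By Cauchy–Schwarz, the complementary event contributes at most $t^q2^{-j}$ once $m$ is a large multiple of $j$. This proves the first bound.

If $2^{-j}\le t\le\tau/4$, the event $|\xi-1|\le\kappa/4$ forces $0\le l<l_j$, so the error is at most $Ct^q2^{-j}$. If $t<2^{-j}$, the second bound follows from the first. ∎

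**Lemma B.2.** *Let $\delta=1/(4M)$ and $\beta>0$. There are $h,\theta\in(0,1)$, $R\ge1$ and a filtration by feature spaces with $\dim W_k\le\theta^{-\beta k}$, such that the following holds for every system in $\mathcal P$. The map $\Phi_v$ is defined on $X^\delta$ for $|v|\le h$. There are $\Phi^k\in W_k\otimes H^\infty(X^\delta;E)$ with $\|\Phi^k_v(x)\|\le R^k$ for $v\in\mathcal U_T$, and*

$$
\Phi_v(x)=x+\sum_{k\ge1}\Phi^k_v(x),\qquad\|\Phi_v^k(x)\|\le R\theta^k,
$$

*whenever $h/2\le|v|\le h$ and $x\in X^\delta$, or $0<|v|\le h$ and $x\in X$.*

*Proof.* **Step 1: expansion in time.** Let $\iota=a/4$, let $h\le\tau/4$ be small, and let $b$ be the least integer with $2^{-\iota b}\le h$. Put $\Delta_1=\mathcal I_b$ and $\Delta_j=\mathcal I_{jb}-\mathcal I_{(j-1)b}$. For $f$ as in Lemma B.1, we have $f=\sum_j\Delta_jf$ on $(0,h]$, and

$$
\|\Delta_jf(t)\|\le Ct^q\quad(t>0),\qquad\|\Delta_jf(t)\|\le Ct^{q-\iota}h^{j-1}\quad(t\le h). \tag{B.1}
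$$

For $x\in X^\delta$ and $t\in\Sigma$ we have $e^{tA}x\in X^{1/2}$. Thus $f_i(t)[x,z]=F_i(e^{tA}x+z)$ defines a bounded holomorphic function of $t$ with values in $H^\infty(X^\delta\times\{\|z\|<\frac12\};E')$. Put $f_{i,l}=\Delta_lf_i$ and $\Gamma_j=\Delta_j[e^{tA}]$, the latter with values in $\mathcal L(E',E)$.

**Step 2: expansion of the solution.** For a complex parameter $s$, consider

$$
z(t)=\sum_{i=0}^p\sum_{j,l\ge1}s^{j+l-1}\int_0^t\Gamma_j(t-t')\,v_i(t')\,f_{i,l}(t')[x,z(t')]\,dt'. \tag{B.2}
$$

For $s=1$ and $t\le h$, this is Duhamel's equation for $z(t)=x(t)-e^{tA}x$. If $|s|\le1/(2h)$ and $t\le h$, then (B.1) bounds the right side, and its Lipschitz constant on $\|z\|_\infty\le1/4$, by

$$
C|s|\int_0^t(t-t')^{a-1-\iota}\,t'^{-\iota}\,dt'\le C|s|h^{a/2}.
$$

So (B.2) is a contraction on that ball for $|s|\le1/\theta$, where $\theta=C_2h^{a/2}$ and $C_2\ge2$ does not depend on $h$. For $t\le T$, the first bound in (B.1) gives a contraction for $|s|\le c$.

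The solution is holomorphic in $(s,x)$ and vanishes at $s=0$. Let $z^k_v(x)$ be its $k$th Taylor coefficient in $s$ at time $|v|$. Then $\|z_v^k\|\le\theta^k$ for $|v|\le h$, and $\|z_v^k\|\le C^k$ for $|v|\le T$. Set

$$
\Phi_v^k(x)=\Delta_k[e^{tA}x-x](|v|)+z^k_v(x).
$$

Apply (B.1) to the first term, with $q=0$ for $x\in X^\delta$ and $q=a$ for $x\in X$. This gives all the stated bounds, with $R$ depending on $h$.

**Step 3: counting.** Define $W_0=\mathbb R$ and, recursively,

$$
V_k=\mathsf E_{kb}+\sum_{i=0}^p\ \sum_{\substack{j,l\ge1,\ n\ge0\\ j+l-1+n=k}}(\mathsf E_{lb}W_n)*_i\mathsf E_{jb},\qquad W_k=\sum_{j=1}^kV_jW_{k-j}.
$$

By (A.1), these are feature spaces, and $(W_k)$ is a filtration. Comparing powers of $s$ in (B.2) shows by induction that $z^k\in V_k\otimes H^\infty(X^\delta;E)$. The same then holds for $\Phi^k$.

Choose $Q_0=Cb^3\ge p+1$ with $\dim\mathsf E_{jb}\le Q_0^j$, and put $Q=20Q_0^3$. Suppose that $\sum_{n<k}Q^{-n}\dim W_n\le2$. Then

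$$
\sum_{j=1}^kQ^{-j}\dim V_j\le\frac{2Q_0}{Q}+2\cdot\frac{4Q_0^3}{Q}\le\frac12,
$$

and hence $\sum_{n\le k}Q^{-n}\dim W_n\le1+\frac12\cdot2=2$. By induction, $\dim W_k\le Q^k$. Since $Q=O(\log^9(1/h))$ and $\theta=C_2h^{a/2}$, we have $Q\le\theta^{-\beta}$ for small $h$. ∎

*Proof of Theorem 3.1.* Apply Lemma B.2 with $\beta/4$ in place of $\beta$. Put $S=\theta^{-1/2}$ and $n=\lfloor2T/h\rfloor+1$, and fix $x\in X_0$.

**Step 1: prescribed cuts.** For $J\le n$, let $\Omega=\mathcal U_T^J$. Let $\Omega_0$ consist of the tuples of total length at most $T$ with $0<|v_1|\le h$ and $h/2\le|v_j|\le h$ for $j\ge2$. In $Z=E\times H^\infty(X^\delta;E)^{J-1}$, put

$$
\zeta(v_1,\dots,v_J)=\big(\Phi_{v_1}(x)-x,\ \Phi_{v_2}-\mathrm{id},\ \dots,\ \Phi_{v_J}-\mathrm{id}\big).
$$

Define $G(\varphi_1,\dots,\varphi_J)=g(x_J)$, where $x_1=x+\varphi_1$ and $x_j=x_{j-1}+\varphi_j(x_{j-1})$. Then $G\circ\zeta=y_x(v_1\cdots v_J)$.

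The true intermediate states lie in $X$, and the maps $\Phi_{v_j}$ are uniformly Lipschitz on $X^{\delta/2}$. Hence $G$ is holomorphic and bounded by $M$ on $\zeta(\Omega_0)^\rho$ for a constant $\rho$. Apply Lemma A.2 with the filtration $\sum_{k_1+\dots+k_J=k}W_{k_1}\otimes\cdots\otimes W_{k_J}$. We obtain

$$
Y_J\in\sum_{k_1+\dots+k_J=k}\ \bigotimes_{j=1}^J\mathrm{Pol}_{Ck}(W_r)W_{k_j},
$$

with $|Y_J|\le C^k$ on $\Omega$ and $|Y_J-y_x(v_1\cdots v_J)|\le CS^{-k}$ on $\Omega_0$.

**Step 2: random cuts.** Take independent lengths distributed as $3h\xi/4$, with density $\mu$ and tail function $\bar\mu$. Cut pieces of these lengths from the right end of $w$ for as long as they fit, and call the remainder $v_1$. This gives $w=v_1\cdots v_J$. Define

$$
c_x(w)=\mathbb E\big[Y_J\mathbf 1_{\{J\le n\}}\big]=\sum_{J=1}^n\int\bar\mu(|v_1|)\,\mu(|v_2|)\cdots\mu(|v_J|)\,Y_J(v_1,\dots,v_J),
$$

where the integral is over the $J-1$ cut points.

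With probability at least $1-2ne^{-cm}$, the first $n$ lengths lie in $[h/2,h]$. For $0<|w|\le T$, this implies almost surely that $J\le n$ and that the tuple lies in $\Omega_0$. If $m$ is a large multiple of $k$, it follows that $|c_x(w)-y_x(w)|\le CS^{-k}$. Continuity extends this to $w=\emptyset$.

**Step 3: size.** Let $\mathsf C$ be spanned by $t^ie^{-4mt/(3h)}$ for $i<m$, and put $\tilde W_j=\mathsf C\,\mathrm{Pol}_{Ck}(W_r)W_j$. Then $c_x$ lies in

$$
\sum_{J\le n}\ \sum_{k_1+\dots+k_J\le k}\tilde W_{k_1}*_0\cdots*_0\tilde W_{k_J}.
$$

By (A.1), this is a feature space. It does not depend on the system, and its dimension is at most $Ck^CS^{\beta k/2}$. Choose $k$ minimal with $CS^{-k}\le\varepsilon/4$ and apply Lemma A.1. ∎

## Appendix C. Proof of Theorem 3.2

We first turn the length of the input into another input. Let $I=[-T,0]$. For $w\in\mathcal U_T$, define $\hat w:I\to\mathbb R^{p+1}$ by $\hat w_i(t)=w_i(t+|w|)$ for $t\ge-|w|$, and $\hat w_i(t)=0$ before that time. Fix $x_0\in X_0$ and put

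$$
H_0=Ax_0+F_0(x_0),\qquad H_i=F_i\quad(i\ge1),\qquad H(x,u)=F_0(x)-H_0+\sum_{i=0}^pu_iH_i(x).
$$

In this appendix $u_0$ is a variable. The vectors $H_0$ and $AH_0$ have norm at most $C$. Let $Y(u)=g(x(0))$, where

$$
\dot x=Ax+H(x,u),\qquad x(-T)=x_0. \tag{C.1}
$$

The state $x_0$ is an equilibrium for $u=0$, so $Y(\hat w)=y_{x_0}(w)$.

Write $\|u\|_*=\sup_t|\int_{-T}^tu|$. Identify $I$ with a circle, and let $\Pi_n$ be the Fourier multiplier $\chi(j/n)$, where $\chi$ is real, even, smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The $\Pi_n$ are uniformly bounded on $L^1$ and $L^\infty$. Moreover, $u-\Pi_nu$ is the derivative of the convolution of $u$ with the periodization of $\varkappa(n\,\cdot)$, for a fixed bounded and rapidly decreasing $\varkappa$. For the partition of $I$ into $n$ equal intervals $I_j$, this gives

$$
\|u-\Pi_nu\|_*\le C\max_j\|u\|_{L^1(I_j)}. \tag{C.2}
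$$

In particular, $\|\hat w-\Pi_n\hat w\|_*\le C/n$. The Fourier coefficients of $\hat w$ of order at most $n$ lie in $\mathsf L_n=\sum_i1*_i\mathsf T_n$. By (A.1),

$$
D_i\mathsf L_n\subset\mathsf T_n\qquad(0\le i\le p). \tag{C.3}
$$

*Proof of part 1.* All the $H_i$ are now constant. Let $V$ be the primitive of $u$ with $V(-T)=0$. Then $z=x-\sum_iV_iH_i$ solves

$$
\dot z=Az+\sum_iV_iAH_i+F_0\Big(z+\sum_iV_iH_i\Big)-H_0,\qquad z(-T)=x_0 .
$$

This equation makes sense for continuous complex $V$. By Gronwall's inequality and the holomorphic implicit function theorem, $Y$ is a holomorphic function of $V$, bounded by $M$, on a uniform neighbourhood of the primitives of the $\hat w$ in $C(I)$. The primitive of $\Pi_n\hat w$ approximates that of $\hat w$ within $C/n$, with coefficients in the feature space $\mathsf T_{2n}+\mathsf L_{2n}$. Apply Corollary A.3 with $\sigma=1$, and then Lemma A.1. ∎

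Part 2 needs two lemmas.

**Lemma C.1.** *Let $\mu$ be a probability measure on a compact metric space. For $w\in\mathcal U_T$, let $\omega\mapsto\phi_\omega(w)\in[-1,1]$ be continuous. Suppose this family of functions has a uniform $\eta$-net of cardinality $e^{\mathsf h}$, with $\mathsf h\ge1$ and $\eta\le1$. Then there are $N\le C\mathsf h/\eta^2$ points $\omega_i$ such that, for every $\kappa$ with $\|\kappa\|_\infty\le1$, the function $\int\kappa(\omega)\phi_\omega\,d\mu$ is uniformly within $C\eta$ of $\operatorname{span}\{\phi_{\omega_i}\}$.*

*Proof.* Let $\mathcal F$ be the closed symmetric convex hull of the functions $\omega\mapsto\phi_\omega(w)$. Draw the $\omega_i$ independently from $\mu$, and let $\xi_i$ be independent signs. We use symmetrization and the contraction principle, by which composition with the absolute value increases a Rademacher average by at most a factor $2$ [21, Theorem 4.12]. They give

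$$
\mathbb E\sup_{f\in\mathcal F}\Big(\int|f|\,d\mu-\frac1N\sum_i|f(\omega_i)|\Big)\le4\,\mathbb E\sup_w\Big|\frac1N\sum_i\xi_i\phi_{\omega_i}(w)\Big|\le4\eta+C\sqrt{\mathsf h/N}.
$$

Take $N=\lceil\mathsf h/\eta^2\rceil$ and fix a sample for which the supremum on the left is at most $C\eta$.

We may assume that $\kappa$ is real. Let $\lambda\in\ell^1(\mathcal U_T)$ have norm $1$ and annihilate all the $\phi_{\omega_i}$. Then $f(\omega)=\sum_w\lambda_w\phi_\omega(w)$ belongs to $\mathcal F$ and vanishes on the sample. Hence $|\int\kappa f\,d\mu|\le C\eta$. A finite-dimensional subspace of $\ell^\infty(\mathcal U_T)$ is weak-star closed, so the supremum of this pairing over all such $\lambda$ is the distance in question. ∎

**Lemma C.2.** *For every $R'>(p+1)T$ there are $\delta,C>0$ such that $Y$ is holomorphic and bounded by $M$ on*

$$
\mathcal O=\Big\{u\in L^1(I;\mathbb C^{p+1}):\ \|u\|_{L^1}<R',\ \inf_{w\in\mathcal U_T}\|u-\hat w\|_*<\delta\Big\},
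$$

*and $|Y(u)-Y(u')|\le C\|u-u'\|_*$ there. Moreover, there is a holomorphic map $\Lambda:\mathcal O\to(L^1)^*$, bounded by $C$, such that*

$$
DY(u)[\dot V]=\Lambda(u)[V,\,V\otimes u]
$$

*for every Lipschitz $V$ that vanishes at both ends of $I$.*

*Proof.* Solve (C.1) locally in $D(A)$. As long as $x\in X^{1/2}$, the tame bound and Gronwall's inequality give $\|Ax\|\le C$. Hence $t'\mapsto e^{(t-t')A}H_i(x(t'))$ has a derivative of norm at most $C(1+|u(t')|)$. For two such solutions,

$$
\begin{aligned}
x(t)-x'(t)={}&\int_{-T}^te^{(t-t')A}\big[H(x,u')-H(x',u')\big]dt'\\
&+\sum_i\int_{-T}^te^{(t-t')A}H_i(x)\,(u_i-u_i')\,dt'.
\end{aligned}
$$

Integration by parts bounds the last sum by $C\|u-u'\|_*$. Gronwall's inequality then gives $\|x-x'\|\le C\|u-u'\|_*$. Take $u'=\hat w$ and $\delta$ small. For $u\in\mathcal O$, the solution stays in $X^{1/4}$ and exists on all of $I$. By the implicit function theorem, it is holomorphic in $u$ with values in $C(I;D(A))$.

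Let $\xi$ be the derivative of $x$ in the direction $\dot V$. Following Goh's classical transformation, put $\tilde\xi=\xi-\sum_iV_iH_i(x)$. Then $\tilde\xi(-T)=0$, $\tilde\xi(0)=\xi(0)$, and

$$
\dot{\tilde\xi}=\big(A+D_xH(x,u)\big)\tilde\xi+\sum_iV_i\Big[AH_i(x)+D_xH(x,u)H_i(x)-DH_i(x)\big(Ax+H(x,u)\big)\Big].
$$

The bracket has the form $B_i(x)+\sum_lu_lB_{il}(x)$, where $B_i(x)$ and $B_{il}(x)$ are bounded in $E$ and holomorphic in $u$. For $f=(f_i,f_{il})\in L^1$, solve the same equation with the source $\sum_if_iB_i+\sum_{i,l}f_{il}B_{il}$, and set $\Lambda(u)[f]=Dg(x(0))\tilde\xi(0)$. This is holomorphic in $u$, and Gronwall's inequality gives the bound. ∎

*Proof of part 2.* **Step 1: frequency decomposition.** Put $u^n=\Pi_n\hat w$ and $V^n(t)=n\int_{-T}^t(u^{2n}-u^n)$. The function $V^n$ vanishes at both ends of $I$. By (C.2), every scalar component of

$$
\zeta^n(w)=\big(u^n,\ u^{2n},\ V^n,\ V^n\otimes u^n,\ V^n\otimes u^{2n}\big)
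$$

is bounded by a constant $C_0\ge1$ independent of $n$. Let $R=8eC_0$.

Divide $I$ into $n_0$ equal intervals, with $n_0$ to be chosen. Let $\mathcal B$ be the set of complex $\zeta=(\zeta_1,\dots,\zeta_5)$ for which the mean modulus of each scalar component on each interval is less than $R$. It is a product of finitely many balls in $L^1$ spaces of probability measures.

Put $m(w)=\Pi_{n_0}\hat w$. Let $\|m-m(w)\|_\infty<1/n_0$, $\zeta\in\mathcal B$ and $0\le\lambda\le1$, and consider

$$
u_\lambda=m+(1-\Pi_{n_0})\big((1-\lambda)\zeta_1+\lambda\zeta_2\big).
$$

Its $L^1$ norm is below a constant $R'$ independent of $n_0$. By (C.2), $\|u_\lambda-\hat w\|_*\le CR/n_0$. Fix $n_0$ so large that $u_\lambda\in\mathcal O$, and define

$$
G^n(m,\zeta)=\frac1n\int_0^1\Lambda(u_\lambda)\big[\zeta_3,\ (1-\lambda)\zeta_4+\lambda\zeta_5\big]\,d\lambda .
$$

This function is holomorphic and bounded by $C/n$. For $n\ge2n_0$ we have $\Pi_{n_0}\Pi_n=\Pi_{n_0}$, so Lemma C.2 gives

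$$
Y(u^{2n})-Y(u^n)=G^n\big(m(w),\zeta^n(w)\big).
$$

For $n=2n_0$, add the term $Y(m+(1-\Pi_{n_0})\zeta_1)$ to $G^n$, which preserves the bound $C/n$. For small $\varepsilon$, telescoping yields

$$
y_{x_0}(w)=\sum_nG^n\big(m(w),\zeta^n(w)\big)+O(\varepsilon), \tag{C.4}
$$

where $n$ runs over the $O(L)$ numbers $2^jn_0\le1/\varepsilon$ with $j\ge1$.

**Step 2: the low frequencies.** Apply Lemma A.2 to $G^n(\cdot,\zeta)$, using the one-term series $m(w)$, the filtration $\mathrm{Pol}_j(\mathsf T_{2n_0}+\mathsf L_{2n_0})$, $S=2$ and $k=O(L)$. The approximation lies in a feature space $\mathsf P$ of dimension at most $CL^C$, and it depends linearly and boundedly on $G^n$. Expand it in an Auerbach basis $(P_\nu)$ of $\mathsf P$ for the uniform norm on $\mathcal U_T$. This gives

$$
G^n(m(w),\zeta)=\sum_\nu P_\nu(w)\,G^n_\nu(\zeta)+O(\varepsilon),\qquad|P_\nu|\le1,\quad\|G_\nu^n\|_{H^\infty(\mathcal B)}\le C/n. \tag{C.5}
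$$

**Step 3: kernels.** Decompose $G^n_\nu$ into polynomials that are homogeneous in each factor of $\mathcal B$. Each is bounded by $C/n$ on $\mathcal B$, and at most $(k+1)^C$ of them have total degree $k$. Polarization costs at most a factor $e^k$. A bounded multilinear form on $L^1$ spaces is integration against an $L^\infty$ kernel of the same norm, because the projective tensor product of these spaces is the $L^1$ space of the product measure [22, Chapter 2]. Evaluated at $\zeta^n(w)$, a term of total degree $k$ therefore has the form

$$
\gamma\int\kappa(\omega)\,\phi_\omega(w)\,d\mu(\omega),\qquad\gamma=\frac Cn\,8^{-k},\qquad\|\kappa\|_\infty\le1. \tag{C.6}
$$

Here $\omega=(t_1,\dots,t_k)$, and $\phi_\omega(w)$ is a product of $k$ scalar components of $\zeta^n(w)/C_0$, evaluated at these times. Only $\kappa$ depends on $\nu$, on $x_0$ or on the system. Discard the terms with $\gamma<\varepsilon$. For each $n$ and $\nu$, their sum is at most $CL^C\varepsilon$. The remaining terms have $k\le CL$.

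**Step 4: sampling.** The function $\phi_\omega$ depends on $w$ through $O(n)$ bounded Fourier coefficients, with Lipschitz constant at most $Ckn^2$. Lemma C.1 therefore applies with $\eta=\varepsilon/\gamma$ and $\mathsf h=CnL$. It approximates (C.6) within $C\varepsilon$, for all $\kappa$ at once, by the span of at most

$$
CnL\,\gamma^2/\varepsilon^2\le CL\,64^{-k}\,n^{-1}\varepsilon^{-2}
$$

of the functions $\phi_\omega$.

**Step 5: closure.** Each $\phi_\omega$ is a product $\ell_1\cdots\ell_r$ of $r\le2k$ elements of $\mathsf L_{4n}$. By (C.3) and the Leibniz rule, it lies in the feature space

$$
\sum_{J\subset\{1,\dots,r\}}\mathsf T_{4n(r-|J|)}\prod_{j\in J}\ell_j,
$$

whose dimension is at most $4^k(16nk+1)$. Each retained term thus needs a feature space of dimension at most $CL\varepsilon^{-2}$. Add these spaces over all $n$ and all retained terms, and multiply by $\mathsf P$. By (C.4) and (C.5), the result has dimension at most $CL^C\varepsilon^{-2}$ and approximates every response within $CL^C\varepsilon$. Decrease $\varepsilon$ by a polylogarithmic factor and apply Lemma A.1. ∎

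## Appendix D. Proofs of Theorems 3.3 and 3.4

Only the first input is used, and $F_i=0$ for $i\ne1$. Divide $[0,1]$ into $n$ equal cells. For $\xi\in\{\pm1\}^n$, let $w_\xi$ be the input of length $1$ with value $\xi_j$ on cell $j$.

*Proof of Theorem 3.3, part 1.* On $E=L^1(\mathbb R)\times L^\infty(\mathbb R)$ with the maximum norm, consider

$$
\partial_tz=-\partial_\theta z+u_1b,\qquad\partial_t\kappa=0,\qquad g=\int\kappa z .
$$

Let $X_0=\{(0,\kappa):\|\kappa\|_\infty\le1\}$. Let $b$ be a mollification of $\mathbf 1_{[-1,0]}$ at $L^1$ distance at most $\varepsilon$ from it. Then $\|b'\|_{L^1}\le2$, and the system lies in $\mathcal A$.

For $\kappa$ supported in $[0,1]$, the response to $w_\xi$ is within $\varepsilon$ of $\int_0^1fw_\xi$, where $f(t)=\int_0^{1-t}\kappa$. Given $\xi'\in\{\pm1\}^n$, choose $\kappa$ so that $f$ is $\xi_j'$ times a tent of height $1/(2n)$ on cell $j$. The integral then equals $\xi\cdot\xi'/(4n^2)$.

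Take $n=\lfloor1/(64\varepsilon)\rfloor$. A predictor of rank $N$ approximates every function $\xi\mapsto\xi\cdot\xi'/n$ within $1/8$ from one $N$-dimensional space. By the Gilbert–Varshamov bound, there are $e^{cn}$ vectors $\xi'$ at mutual Hamming distance at least $n/4$. The corresponding approximants are $1/4$-separated and have uniform norm at most $9/8$. Comparing volumes gives $e^{cn}\le10^{2N}$. ∎

The other two bounds use one family of transport equations. Fix integers $s\ge2$ and $1\le k<n$. Let $\sigma$ be the Fejér mean of degree $C_0n$ on $\mathbb R/\mathbb Z$. The matrix whose $(i,j)$ entry is the average of $\sigma\mathbf 1_{\text{cell }j}$ over cell $i$ is stochastic. For a large absolute integer $C_0$, its diagonal is at least $3/4$, so its inverse has norm at most $2$ on $\ell^\infty$.

By taking tensor powers, every real array on $\{1,\dots,n\}^k$ bounded by $1$ is the array of cell averages of a trigonometric polynomial bounded by $2^k$, of degree at most $C_0n$ in each variable. This polynomial depends linearly on the array and is symmetric if the array is.

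Let $E$ consist of the tuples $(z_0,\dots,z_k)$, where $z_j$ is a trigonometric polynomial in $j$ variables of degree at most $C_0n$ in each, with the maximum of the uniform norms. Put $\omega_0=2\pi C_0nk$ and $z_{k+1}=0$, and consider

$$
\partial_tz_j=(\partial_1+\dots+\partial_j+2i\omega_0)z_j+u_1\,z_{j+1}(0,\cdot),\qquad g=z_0 .
$$

Let $X_0$ consist of the states $(0,\dots,0,f)$ with $f$ real and $\|f\|_\infty\le(3\omega_0)^{-s}$. The semigroup is isometric. Bernstein's inequality gives $\omega_0\|x\|\le\|Ax\|\le3\omega_0\|x\|$, and hence $\|AF_1(x)\|\le3\|Ax\|$. The reachable states satisfy $\|A^jx\|\le e^T$ for $j\le s$. The system therefore lies in $\mathcal G$.

Solving along characteristics, the output at time $1$ is

$$
\int_{0<t_1<\dots<t_k<1}f(t_1,\dots,t_k)\,u_1(t_1)\cdots u_1(t_k)\,dt .
$$

Let $m=\binom nk$, and let $\kappa\in[-1,1]^m$ be indexed by the $k$-element sets $S\subset\{1,\dots,n\}$. Regard $\kappa$ as a symmetric array that vanishes at repeated indices. Let $f$ be $2^{-k}(3\omega_0)^{-s}$ times the associated polynomial. With $\xi_S=\prod_{j\in S}\xi_j$, the response to $w_\xi$ is

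$$
\frac\alpha m\sum_S\kappa_S\xi_S,\qquad\alpha=2^{-k}(3\omega_0)^{-s}n^{-k}m\ge(2k)^{-k}(3\omega_0)^{-s}. \tag{D.1}
$$

*Proof of Theorem 3.3, part 2.* Take $\kappa_S=\xi_S'$. For the uniform probability measure on the cube, the kernel $m^{-1}\sum_S\xi'_S\xi_S$ has $m$ singular values equal to $1/m$. By the Eckart–Young theorem, a predictor of rank $N$ satisfies $(m-N)/m^2\le(\varepsilon/\alpha)^2$.

Fix $k$ and take $n=\lfloor c_{k,s}\,\varepsilon^{-1/(s+k/2)}\rfloor$, with $c_{k,s}$ so small that $(\varepsilon/\alpha)^2\le1/(2m)$. Then $N\ge m/2\ge c'_{k,s}\,\varepsilon^{-k/(s+k/2)}$. The exponent exceeds $2-\beta$ for large $k$. ∎

*Proof of Theorem 3.4.* Take $s=2$, $n=\lceil\varepsilon^{-1/16}\rceil$ and $k=\lfloor L/(10\log L)\rfloor$.

**Step 1: linearization.** For fixed $\kappa$ and $\xi$, the prediction error at $\lambda\kappa$ is a polynomial in $\lambda$ of degree at most $\varepsilon^{-1/2}$, bounded by $\varepsilon$ on $[-1,1]$. By Bernstein's inequality, its derivative at $0$ is at most $\sqrt\varepsilon$. The linear parts of the $\psi_\nu$ therefore predict (D.1) with accuracy $\sqrt\varepsilon$.

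Take real parts and maximize over $\kappa$. We obtain functions $r_S(\xi)$, all in one real space of dimension at most $2N$, such that $e_S=\xi_S-r_S$ satisfies

$$
\frac1m\sum_S|e_S(\xi)|\le\eta:=\frac{\sqrt\varepsilon}{\alpha}\qquad\text{for every }\xi .
$$

**Step 2: hypercontractivity.** We have $\|e_S\|_\infty\le m\eta$ for all $S$, and $\|e_S\|_1\le2\eta$ for at least half of the sets $S$. For those sets, Hölder's inequality with $q=1+1/\log m$ gives $\|e_S\|_q\le6\eta$.

Let $P$ be the orthogonal projection onto the span of the $\xi_S$. Bonami's inequality states that $\|Pf\|_2\le(q-1)^{-k/2}\|f\|_q$ for $1<q\le2$ [23, Chapter 9]. For small $\varepsilon$, it follows that

$$
\|\xi_S-Pr_S\|_2\le6\eta(\log m)^{k/2}\le Ck^2\,\varepsilon^{1/2-1/8}L^{2k}\le Ck^2\,\varepsilon^{1/2-1/8-1/5}\le\tfrac12 .
$$

So at least $m/2$ orthonormal vectors lie within $1/2$ of a space of dimension at most $2N$. The trace of the projection onto that space gives $2N\ge3m/8$. Finally, $\log m\ge k\log(n/k)\ge cL^2/\log L$. ∎

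## Appendix E. Proof of Proposition 4.1

We use the following estimates from [24] and [25, Chapter 3]. Let $X^{0,b}$ have the norm $\|\langle\tau-k^3\rangle^b\hat q\|_{\ell^2_kL^2_\tau}$. On a time interval of length $\ell\le1$, let $\mathcal D$ be the Duhamel operator of $e^{-t\partial_x^3}$. There is a Banach space $\mathcal Y\subset C_tL^2_x$ of complex functions with zero spatial mean, such that for some $\kappa>0$ and all $0<\sigma<1/2$,

$$
\|e^{-t\partial_x^3}\varphi\|_{\mathcal Y}\le C\|\varphi\|_{L^2},\qquad\|\mathcal Df\|_{\mathcal Y}\le C_\sigma\|f\|_{X^{0,-\sigma}},\qquad\|\mathcal D\partial_x(qq')\|_{\mathcal Y}\le C\ell^\kappa\|q\|_{\mathcal Y}\|q'\|_{\mathcal Y}.
$$

Here $\varphi$ and $f$ have zero spatial mean.

**Step 1: removing the mean.** The mean is $\bar\eta(t)=\bar\eta(0)+\sum_i\bar b_i\int_0^tu_i$, so the mass lies in the feature space spanned by $1$ and the $1*_i1$. Put $\gamma(t)=\int_0^t\bar\eta$ and $q(t,x)=\eta(t,x+\gamma(t))-\bar\eta(t)$. Then

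$$
\partial_tq+q\,\partial_xq+\partial_x^3q=f[u]:=\sum_iu_i(t)\big(b_i(x+\gamma(t))-\bar b_i\big).
$$

The momentum at time $t$ is $G_t(u)=\int q^2+2\pi\bar\eta^2$.

**Step 2: holomorphy.** Let $Z=H^{-\sigma}(0,T;\mathbb C^p)$, and let $\zeta(w)$ be $w$ extended by zero. Since $\sigma<1/2$, multiplication by the indicator of an interval is bounded on $Z$, and $Z$ coincides with its periodic version. Also, $u\mapsto\gamma\in C^1[0,T]$ is a continuous affine map. The $b_i$ are analytic and $C^1$ functions multiply $H^{-\sigma}$. Hence $u\mapsto f[u]\in H^{-\sigma}_tH^2_x$ is bounded and holomorphic on a uniform neighbourhood of $\zeta(\mathcal U_T)$. This space embeds in $X^{0,-\sigma}$, because $\langle\tau-k^3\rangle^{-\sigma}\le C\langle\tau\rangle^{-\sigma}\langle k\rangle^{3\sigma}$.

The estimates above give local solutions by contraction. They are holomorphic in the initial value and in $f$, on an interval whose length depends only on the norms of these data. For real inputs, the identity

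$$
\frac d{dt}\int\eta^2=2\sum_iu_i\int b_i\eta \tag{E.1}
$$

bounds the solutions in $L^2$ on $[0,T]$. We can therefore iterate the local result a bounded number of times, using Cauchy's estimate to keep nearby complex solutions close. It follows that the $G_t$ are holomorphic on some $\zeta(\mathcal U_T)^\rho$ and bounded there, uniformly in $t$ and in the initial state.

**Step 3: approximation.** Fourier truncation at order $n$ approximates $\zeta(w)$ in $Z$ within $Cn^{-\sigma}$, with coefficients in the feature space $\mathbb R+\sum_i\mathsf T_n*_i1$. Take $\sigma$ close to $1/2$. Corollary A.3 gives one feature space of dimension $C\varepsilon^{-2-\beta}$ that approximates every $G_t\circ\zeta$ within $\varepsilon$.

By (E.1), the function $t\mapsto G_t(\zeta(w))$ is uniformly Lipschitz. Interpolate it linearly at the points $t_l=lT/n$, where $n=\lceil1/\varepsilon\rceil$, and apply a Jackson mean to its even $2T$-periodic extension. This gives

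$$
G_{|w|}(\zeta(w))=\sum_{l=0}^ne_l(|w|)\,G_{t_l}(\zeta(w))+O(\varepsilon),
$$

where the $e_l$ are trigonometric polynomials of degree $O(n)$ with $\sum_l|e_l|\le C$. Multiplying the two feature spaces gives dimension $C\varepsilon^{-3-\beta}$. The responses depend continuously on the initial state by Step 2, so the proof of Lemma A.1 applies. ∎
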